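\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tb}{\overline{\Theta}}

\begin{document}
\title{Covert communication with uncertain symmetric noise: when the square-root law can be broken}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary who does not know the variance of his Gaussian noise cannot enforce the square-root law of covert communication. We determine which other noise families have this effect. We consider a real additive random access channel with unlimited secret keys and unconstrained inputs, in which the adversary's noise is i.i.d., symmetric, and known to belong to a smooth finite-dimensional family. Our upper bounds assume a moment condition matched to the legitimate channel and a sufficiently small covertness level in variational distance.

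When the senders share the adversary's uncertainty, there is a dichotomy. If the family is locally invariant under the addition of a L\'evy process, then order $n$ nats can be sent with perfect covertness in $n$ channel uses, by up to order $n/\log n$ active senders. Otherwise, every code is limited to $O(\sqrt n)$ nats. For noise of known shape and unknown scale, the first case occurs exactly for stable noise, and hence, among laws of finite variance, only for Gaussian noise.

When the senders know the true scale and the adversary's range of scales is narrow, a single sender has a positive rate exactly for self-decomposable noise. If this noise is not stable, two or more senders with independent keys and equal message sizes are limited to $O(n^{3/4})$ nats. This order is attained for Laplace, logistic, and Student noise.
\end{abstract}

\begin{IEEEkeywords}
Covert communication, Noise uncertainty, Random access channel, Stable distribution, Self-decomposability, Universal code
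\end{IEEEkeywords}

\section{Introduction}
\subsection{Background: point-to-point covert communication}
In covert communication, a message must reach the legitimate receiver, Bob, while an adversary, Willie, remains unable to tell whether anything was sent. When Willie knows his channel, $n$ channel uses typically carry only $O(\sqrt n)$ covert nats \cite{Bash,Wang,Bloch}. The papers \cite{BLW1,BLW2} studied this square-root law for non-Gaussian additive noise with a known distribution.

A standard way around the law is noise uncertainty. If Willie does not know the variance of his Gaussian noise, a Gaussian signal looks like slightly stronger noise, and a positive rate becomes possible \cite{Lee,He}. A Gaussian jammer with random power has the same effect \cite{Sobers}, as does an unknown crossover probability in a binary symmetric channel \cite{Che}. Non-Gaussian noise with unknown parameters, such as impulsive noise or interference of unknown power, is not covered by these results.

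\subsection{Background: random access channel}
Hayashi and V\'azquez-Castro \cite{HV} brought noise uncertainty to the random access channel. In their protocol, order $n/\log n$ active senders transmit one bit each by binary phase-shift keying (BPSK), and the central limit theorem makes the sum of the signals look Gaussian. Their formulation has two features that matter here. The senders know Willie's noise no better than he does, so one code has to be covert for many noise laws. Also, covertness has to hold for whichever set of senders is active.

The paper \cite{HV} observes that its method relies on Gaussian noise. It leaves open the converse, and also whether a linear transmission length is compatible with a decoder that does not know the channel parameters.

\subsection{Problem statement and novelty}
We ask whether the reliance on Gaussian noise belongs to the method or to the problem: for which families of noise laws does uncertainty break the square-root law? We answer this question for smooth finite-dimensional families of symmetric laws, with unlimited keys and unconstrained real inputs. All our upper bounds hold for arbitrary codes, under the moment condition (A2) below and at a sufficiently small covertness level. Table~\ref{T1} locates the problem among existing results.

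Theorem~\ref{TH1} gives a dichotomy. Suppose that adding some L\'evy process to the noise, for a short time, only moves the unknown parameter. Then the transmission length is linear in $n$. For every other family, a code that is covert at a suitable finite set of parameters carries $O(\sqrt n)$ nats. Thus, uncertainty shared by the senders and Willie improves the order only when it acts like an infinitely divisible jamming signal of unknown intensity.

Theorem~\ref{TH2} treats unknown power. If the senders know the scale only up to an interval, however short, the square-root law is broken if and only if the scaled component is stable. In particular, the positive rate for Gaussian noise of unknown power disappears when the known shape of the noise is contaminated by arbitrarily rare Gaussian impulses.

A cumulant calculation gives the intuition. Let the noise be $\sigma J$, where $J$ has variance one and fourth cumulant $\kappa_4\ne0$. A signal of power $P$ imitates a change of $\sigma$ only if its fourth cumulant is $\kappa_4(2\sigma^2P+P^2)$. Willie can check this to accuracy $n^{-1/2}$, so two values of $\sigma$ force $P=O(n^{-1/2})$. For a general family, our proof shows that a stronger covert signal yields a L\'evy generator tangent to the family at every parameter. It then integrates this vector field.

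\begin{table}[t]
\caption{Comparison with existing results for additive noise}\label{T1}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
&Noise&Willie knows the noise law&Order of transmission length\\ \hline
\cite{Bash,Wang,Bloch}&Gaussian&Yes&$\sqrt n$\\ \hline
\cite{BLW1,BLW2}&Non-Gaussian&Yes&$\sqrt n$\\ \hline
\cite{Lee,He,Sobers}&Gaussian&No&$n$\\ \hline
\cite{HV}&Gaussian&No&$n/\log n$ achievable with BPSK\\ \hline
This paper&Smooth symmetric family&No&Criterion for $n$ versus $O(\sqrt n)$\\ \hline
\end{tabular}
\end{table}

\subsection{From random access channel to point-to-point channel}
One might expect the obstruction to vanish once the senders are told the true scale. Theorem~\ref{TH3} examines this when Willie's range of scales is narrow. A single sender then has a positive rate exactly when the noise is self-decomposable. In random access, however, the unknown activity of the other senders acts as a new uncertainty about the scale. For self-decomposable noise that is not stable, it limits independently keyed senders with equal message sizes to $O(n^{3/4})$ nats. We attain this order for Gaussian mixtures with an infinitely divisible variance. Table~\ref{T2} collects these conclusions.

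\begin{table}[t]
\caption{Order of the transmission length for noise $\sigma J$. Upper bounds assume (A2), and the last two columns assume a narrow range for Willie. The order $\sqrt n$ is attained under (A3), and $n^{3/4}$ for $J$ of type G.}\label{T2}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Law of $J$&Senders know&Senders know $\sigma$,&Sender knows $\sigma$,\\
&an interval for $\sigma$&two or more active&one active\\ \hline
Stable (Gaussian, Cauchy)&$n$&$n$&$n$\\ \hline
Self-decomposable, not stable (Laplace, logistic)&$\sqrt n$&$n^{3/4}$&$n$\\ \hline
Not self-decomposable (Middleton class A)&$\sqrt n$&$\sqrt n$&$\sqrt n$\\ \hline
\end{tabular}
\end{table}

Section~\ref{S2} gives the model, the protocol, and the first two theorems. Section~\ref{S3} treats informed senders and discusses related methods. Section~\ref{S4} analyzes Bob's decoding and proves the achievability parts. Section~\ref{S5} constructs Willie's test and proves the upper bounds. Section~\ref{S6} lists open problems, and the appendices contain the longer proofs. Logarithms are natural, and $c,C$ denote positive constants that do not depend on the block length or on the code.

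\section{Random access channel}\label{S2}
\subsection{Random access channel model}
There are $m$ senders, of whom a set $S$ with $|S|\le l$ is active, where $1\le l\le m$. Each sender shares a key of unlimited length with Bob, and the keys are independent. An active sender $i$ maps its key and an independent uniform message in $\{1,\dots,M\}$ to $X_i\in\R^n$, without knowing $S$. For $j=1,\dots,n$, Bob and Willie receive
\begin{align}
Y_j=N_{B,j}+\sum_{i\in S}a_iX_{i,j},\qquad Z_j=N_{W,j}+\sum_{i\in S}X_{i,j}.
\end{align}
The coefficients $a_i$ are unknown constants in a known interval $[\underline a,\overline a]\subset(0,\infty)$. Each noise sequence is i.i.d., symmetric about zero, and independent of the keys and messages. The \emph{transmission length} is $L:=l\log M$. The \emph{error probability} is the maximum, over $S$ and $(a_i)$, of the probability that Bob fails to output $S$ and all its messages.

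Willie knows the code but not the keys. He also knows that the law of $N_W$ belongs to ${\cal Q}=\{Q_\theta:\theta\in\Tb\}$, where $\Theta\subset\R^d$ is a nonempty bounded open set. Let $d_V(P,Q):=\sup_A|P(A)-Q(A)|$. We call a distribution $P$ on $\R^n$ \emph{$\delta$-innocent} if
\begin{align}
d_V\Big(P,\int Q_{\theta'}^n\,\Pi(d\theta')\Big)\le\delta
\end{align}
for some prior $\Pi$ on $\Tb$. In this case, the miss probability and the worst-case false alarm probability of any test sum to at least $1-\delta$.

A code is \emph{$\delta$-covert on} $U\subset\Theta$ if $P_{Z|S,\theta}$ is $\delta$-innocent for all $S$ and all $\theta\in U$. The set $U$ expresses what the senders know. A code is \emph{$\delta$-covert under a prior} $\Pi_0$ if $\int P_{Z|S,\theta}\Pi_0(d\theta)$ is $\delta$-innocent for all $S$. The first condition is implied by the criterion of \cite{HV}, and the second by the averaged criterion of \cite{Sobers}. Our codes meet the criterion of \cite{HV}, in which $\Pi$ is a point mass and Willie is given the messages.

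We use the following terms.
\begin{itemize}
\item \emph{The order $T_n$ is achievable on $U$} if, for each $\delta>0$, there is $c>0$ with this property. Whenever $n\ge2$ and $l\log(mn)\le cT_n$, some code is $\delta$-covert on $U$, has error probability at most $1/n$, and has $L\ge cT_n$. The order is \emph{perfectly} achievable if this holds with $\delta=0$.
\item \emph{The length is $O(T_n)$} on $U$, or under $\Pi_0$, if there are $\delta,C>0$ such that every $\delta$-covert code with error probability at most $1/4$ has $L\le CT_n$, for all $n,m,l$.
\end{itemize}

Let $\varphi_\theta$ be the characteristic function of $Q_\theta$, and let ${\cal S}$ be the space of real even Schwartz functions. Write $\langle g,f\rangle:=\int gf\,dt$ and $F_f(\theta):=\langle\varphi_\theta,f\rangle$. Our smoothness assumption, which is in force throughout, does not require densities.
\begin{description}
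\item[(A1)] For $f\in{\cal S}$, the function $F_f$ is continuous on $\Tb$ and $C^1$ on $\Theta$. The map $\theta\mapsto Q_\theta$ is injective on $\Tb$. At each $\theta\in\Theta$, the gradients $\nabla F_f(\theta)$, $f\in{\cal S}$, span $\R^d$.
\end{description}
In particular, $\theta\mapsto Q_\theta$ is weakly continuous and ${\cal Q}$ is weakly compact. The next assumption is used only for upper bounds. It prevents rare large pulses from carrying much information.
\begin{description}
\item[(A2)] For some $\gamma\in(0,2]$ and $w(x):=(1+x^2)^{\gamma/2}-1$, we have $\sup_\theta\E_\theta|N_W|^{2\gamma}<\infty$, the map $\theta\mapsto\E_\theta w(N_W)$ is Lipschitz, and $D(P_{N_B+x}\|P_{N_B})\le Cw(x)$ for all $x$.
\end{description}
If Bob's noise has an independent Gaussian component, it suffices that Willie's noise have bounded fourth moments and a Lipschitz variance. If Bob's noise is Cauchy, any $\gamma$ is allowed.

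\subsection{Random access covert protocol}\label{S2B}
A \emph{L\'evy exponent} is a real function $\psi\not\equiv0$ such that $e^{-\tau\psi}$ is a characteristic function for every $\tau>0$. It describes a symmetric L\'evy process at time $\tau$. Examples are $1-\cos t$ and $|t|^\alpha$ with $0<\alpha\le2$.

Fix a L\'evy exponent $\psi$ and $s\in(0,1]$. The key of each sender is a codebook of $M$ words, whose letters are independent copies of a variable $X$ with characteristic function $e^{-(s/l)\psi}$. Given the messages, Willie's letters are then i.i.d.\ with characteristic function
\begin{align}
\varphi_\theta\,e^{-\lambda s\psi},\qquad \lambda:=|S|/l.\label{out}
\end{align}
For a constant $R$, put $u(x):=(x/R)1\{|x|\le R\}$, $q:=\E u(X)^2$, $t_0:=1/(\overline aR)$, and $\kappa:=\underline a/(6\overline a)$. Bob declares that a codeword $x$ was sent when
\begin{align}
\sum_{j=1}^nu(x_j)\sin(t_0Y_j)\ge n\kappa q/2.\label{dec}
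\end{align}
This decoder uses neither the values $a_i$ nor the number of active senders.

We say that ${\cal Q}$ \emph{absorbs} $\psi$ on an open set ${\cal U}\subset\Theta$ if every compact $U\subset{\cal U}$ admits $\tau_0>0$ such that
\begin{align}
\varphi_\theta\,e^{-\tau\psi}\in\{\varphi_{\theta'}:\theta'\in\Tb\}\qquad(\theta\in U,\ 0\le\tau\le\tau_0).
\end{align}

\begin{theorem}\label{TH1}
Let ${\cal Q}$ be a family of symmetric laws satisfying (A1).
\begin{enumerate}
\item[(i)] If ${\cal Q}$ absorbs some L\'evy exponent on $\Theta$, the order $n$ is perfectly achievable on every compact $U\subset\Theta$.
\item[(ii)] If ${\cal Q}$ absorbs no L\'evy exponent on $\Theta$ and (A2) holds, there is a finite $U\subset\Theta$ on which the length is $O(\sqrt n)$. The length is also $O(\sqrt n)$ under every prior whose support contains $U$.
\item[(iii)] Under (A2), the length is $O(n)$ on every nonempty $U$.
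\end{enumerate}
\end{theorem}

For $m$ polynomial in $n$, part (i) allows order $n/\log n$ active senders. It applies, for example, to a known noise plus a Gaussian component of unknown variance, or plus Poisson impulses of unknown rate.

We next consider unknown power:
\begin{align}
N_W=G+\sigma J,\qquad \Theta=(\sigma_-,\sigma_+),\quad \sigma_->0.\label{scale}
\end{align}
Here $G$ is centered Gaussian with known variance $v\ge0$, and $J$ is an independent symmetric variable that is not almost surely zero. The case $v=0$ is noise of unknown scale. The case $v>0$ describes an interferer or jammer of unknown power. This family always satisfies (A1), and the conditions on $N_W$ in (A2) hold if $\E|J|^{2\gamma}<\infty$; see Appendix~\ref{AE}. The variable $J$ is \emph{stable} if its characteristic function is $e^{-\beta|t|^\alpha}$ with $\beta>0$ and $0<\alpha\le2$.

\begin{theorem}\label{TH2}
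In the model \eqref{scale}, let $U\subset\Theta$ be any compact interval of positive length.
\begin{enumerate}
\item[(i)] If $J$ is stable, the order $n$ is perfectly achievable on $U$.
\item[(ii)] If $J$ is not stable and (A2) holds, the length is $O(\sqrt n)$ on $U$, and under every prior whose support contains $U$.
\end{enumerate}
\end{theorem}

For instance, over Gaussian channels, an i.i.d.\ BPSK jammer of random power leaves the square-root law intact, although a Gaussian jammer breaks it. The bounds $O(\sqrt n)$ have the correct order under the following condition.
\begin{description}
\item[(A3)] For some $x_0>0$, we have $\sup_{\theta\in U}\chi^2(P_{N_W+x_0|\theta}\|Q_\theta)<\infty$.
\end{description}
It holds in \eqref{scale} when $v>0$, and also for Laplace, logistic, and Student $J$.

\begin{proposition}\label{P1}
Under (A3), the order $\sqrt n$ is achievable on $U$.
\end{proposition}

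\section{Point-to-point channel and informed senders}\label{S3}
\subsection{Channel model and result}
We now let $N_W=\sigma J$ and give the senders the true scale, so that $U=\{1\}$. The point-to-point channel is the case $l=m=1$.

Let $\varphi$ be the characteristic function of $J$. The variable $J$ is \emph{self-decomposable} if, for each $\sigma>1$, there is a characteristic function $\chi_\sigma$ with $\varphi(\sigma t)=\varphi(t)\chi_\sigma(t)$. Then $\varphi$ and $\chi_\sigma$ are infinitely divisible \cite[Proposition 15.5]{Sato}, and in particular they are positive. The variable $J$ is of \emph{type G} if it has the law of $\sqrt W G_1$, where $W\ge0$ is infinitely divisible and $G_1$ is an independent standard Gaussian variable.

Laplace, logistic, and Student variables have both properties \cite{Halgreen,BKS}. Middleton class A noise is a Gaussian variable plus a compound Poisson sum of Gaussian impulses. Its L\'evy measure is finite and nonzero, so it is not self-decomposable \cite[Corollary 15.11]{Sato}.

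\begin{theorem}\label{TH3}
Let $N_W=\sigma J$, and assume (A2) for $\sigma\in[1/2,2]$. There is $\sigma_*\in(1,2]$, depending only on $J$, such that the following statements hold on $U=\{1\}$ whenever $\Theta=(1/\sigma_+,\sigma_+)$ and $1<\sigma_+\le\sigma_*$.
\begin{enumerate}
\item[(i)] If $J$ is not self-decomposable, the length is $O(\sqrt n)$.
\item[(ii)] If $J$ is self-decomposable, the order $n$ is perfectly achievable for $l=1$.
\item[(iii)] If $J$ is self-decomposable but not stable, the length is $O(n^{3/4})$ for $l\ge2$.
\item[(iv)] If $J$ is self-decomposable and of type G, the order $n^{3/4}$ is achievable.
\end{enumerate}
\end{theorem}

\subsection{Relation with redundant condition}
For a known channel, a positive rate is possible when an informative input reproduces the silent output \cite{Hou,Wang}; the paper \cite{HV} calls this the redundant condition. Analogously, we call ${\cal Q}$ \emph{redundant on} ${\cal U}$ if one symmetric law $\mu$, other than the point mass at zero, satisfies $Q_\theta*\mu\in{\cal Q}$ for all $\theta\in{\cal U}$.

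For a composite null hypothesis, the failure of exact imitation does not by itself give a square-root law, since a weak signal may imitate a change of parameter to first order. Parts (iii) and (iv) of Theorem~\ref{TH3} show this effect. The point of Theorem~\ref{TH1} is that first-order imitation throughout an open set forces exact imitation.

\subsection{Comparison with existing methods}
The papers \cite{BLW1,BLW2} choose an input that turns the noise into a rescaled or tilted copy of itself, in order to find the square-root constant for known noise. Theorem~\ref{TH3}(ii) uses the same construction. Secret random codebooks \cite{Bash,Sobers} and sparse signaling \cite{Wang,Bloch} are also standard. Our main contributions are the upper bounds and the order $n^{3/4}$.

The paper \cite{Goeckel} restores the square-root law under Gaussian noise uncertainty by letting Willie observe many other slots. Here he observes only the block in question. The paper \cite{Bai} obtains intermediate orders, including $n^{3/4}$, by moment matching for i.i.d.\ inputs from a fixed constellation in Gaussian noise of unknown power. In Theorem~\ref{TH3}(iii), the inputs and codes are unrestricted, and the loss comes from the independence of the senders.

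Our tests use empirical characteristic functions \cite{FM}. Lemmas~\ref{Lstable} and~\ref{Lprod} are in the tradition of characterizing laws by identically distributed linear forms \cite{KLR}, and we prove them directly.

\section{Analysis of Bob's decoding}\label{S4}
\subsection{Characterization of correct decoding}
The following lemma is proved in Appendix~\ref{AA}.

\begin{lemma}\label{Ldec}
Let $\omega$ be continuous with $\omega(0)=0$, and let $t_1,c_1>0$. There are $R,c>0$ such that, for every $s\in(0,1]$ and every L\'evy exponent $\psi\le\omega$ with $\psi(t_1)\ge c_1$, the protocol of Section~\ref{S2B} has error probability at most $mMe^{-cns/l}$.
\end{lemma}

If $n\ge2$ and $l\log(mn)\le cns/4$, the choice $M=\lfloor e^{cns/(2l)}\rfloor$ gives error probability at most $1/n$ and $L\ge cns/4$. Hence the order $ns$ is achievable once covertness is verified.

\subsection{Proofs of the achievability parts}
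\subsubsection{Linear order}
For Theorem~\ref{TH1}(i), take the absorbed exponent $\psi$, $\omega=\psi$, and $s=\min\{\tau_0,1\}$. By \eqref{out}, Willie's observation has law exactly $Q_{\theta'}^n$ for some $\theta'$. For Theorem~\ref{TH3}(ii), take $\psi=-\log\chi_{\sigma_+}$ and $s=1$.

For Theorem~\ref{TH2}(i), the exponent $\beta|t|^\alpha$ is absorbed, since it moves $\sigma$ to $(\sigma^\alpha+\tau)^{1/\alpha}$. This argument also allows unknown bounded coefficients $b_i>0$ on the paths to Willie, as in \cite{HV}: they replace $\lambda$ by $l^{-1}\sum_{i\in S}b_i^\alpha$.

\subsubsection{Proposition~\ref{P1}}
Take $\psi(t)=1-\cos x_0t$ and $s=c/\sqrt n$. Each letter of the total signal is a sum of a Poisson$(\lambda s)$ number of jumps $\pm x_0$. Replacing these numbers by Bernoulli$(\lambda s)$ variables changes the law of $Z$ by at most $ns^2$. After this replacement, each letter has $\chi^2$-divergence at most $Cs^2$ from $Q_\theta$. By Pinsker's inequality, $d_V(P_{Z|S,\theta},Q_\theta^n)\le ns^2+C\sqrt n\,s$, which is at most $\delta$ for small $c$.

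\subsubsection{Theorem~\ref{TH3}(iv)}
Let $(W_\tau)$ be the subordinator with $W_1=W$, and write $\E e^{-yW_\tau}=e^{-\tau\Lambda(y)}$. Then $\varphi(t)=e^{-\Lambda(t^2/2)}$. Put $s:=n^{-1/4}\min\{\sqrt\delta,1/2,\sigma_+^2-1\}$ and
\begin{align}
\psi(t):=-\frac1s\log\chi_{\sqrt{1+s}}(t)=\frac{\Lambda((1+s)t^2/2)-\Lambda(t^2/2)}s.
\end{align}
Since $\Lambda$ is concave and $\Lambda(0)=0$, we have $\psi(t)\le\Lambda(t^2/2)$ and $\psi(\sqrt2)\ge\Lambda'(2)>0$. Thus Lemma~\ref{Ldec} applies uniformly in $n$.

By \eqref{out}, Willie's letter has the law of $\sqrt{W_1+sW_\lambda}\,G_1$. We compare it with $\sqrt{(1+\lambda s)W_1}\,G_1$, whose law belongs to ${\cal Q}$. The two agree when $W_1=0$. Conditionally on a positive value of $W_1$, a common rescaling turns them into $\sqrt{1+\zeta}\,G_1$ and $G_1$, where
\[
\zeta:=\frac{s(W_\lambda/W_1-\lambda)}{1+\lambda s},\qquad|\zeta|\le s.
\]
Because $\lambda$ is a multiple of $1/l$, exchangeability of the increments gives $\E[W_\lambda|W_1]=\lambda W_1$. Hence $\E[\zeta|W_1]=0$. Let $\zeta'$ be a conditionally independent copy of $\zeta$. A Gaussian integral shows that the conditional $\chi^2$-divergence is
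\begin{align}
\E\big[(1-\zeta\zeta')^{-1/2}\,\big|\,W_1\big]-1\le\E\big[\zeta\zeta'/2+(\zeta\zeta')^2\,\big|\,W_1\big]\le s^4 .
\end{align}
By convexity, the relative entropy per letter is at most $s^4$. Pinsker's inequality bounds the variational distance of the blocks by $\sqrt{ns^4/2}\le\delta$.

\subsection{Upper bound on the decodable length}
For $x\in\R^n$, let $\mu_x$ be the empirical distribution of $|x_1|,\dots,|x_n|$. We write $\mu[g]:=\int g\,d\mu$.

\begin{lemma}\label{Lfano}
Assume (A2) and error probability at most $1/4$. If $X=\sum_{i\in S}X_i$ satisfies $\mu_X[w]\le r$ with probability at least $3/4$, then $|S|\log M\le C(nr+1)$.
\end{lemma}
\begin{IEEEproof}
Take all $a_i=\underline a$, and replace $X$ by zero whenever $\mu_X[w]>r$. The error probability is then at most $1/2$. Given the keys, the mutual information between the messages and $Y$ is at most $\E D(P_{Y|X}\|P_{N_B}^n)$. This is at most $Cnr$, since $w(ax)\le\max\{1,a^2\}w(x)$. Fano's inequality gives the claim.
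\end{IEEEproof}

\section{Willie's detection}\label{S5}
\subsection{Formulation of the test}
Put $w_0(x):=x^2/(1+x^2)$. We identify a symmetric law with the law $\mu$ of its absolute value, and write $\hat\mu(t):=\int_{[0,\infty)}\cos(tx)\mu(dx)$. For a nonempty finite ${\cal F}\subset{\cal S}$, define
\begin{align}
\Delta_{\cal F}(\mu;\theta,\theta'):=\max_{f\in{\cal F}}|\langle\varphi_\theta\hat\mu-\varphi_{\theta'},f\rangle|.
\end{align}
Willie computes finitely many sample means and checks whether one parameter explains them all. The next lemma, proved in Appendix~\ref{AB}, describes the signals that pass.

\begin{lemma}\label{Ltest}
Assume (A2), and fix ${\cal F}$ and $\eta>0$. There is $C$ such that every $n$ and every nonempty closed $\Theta'\subset\Tb$ admit a closed set $A\subset\R^n$ with the following properties. First, $Q_{\theta'}^n(A)\ge1-\eta$ for all $\theta'\in\Theta'$. Second, if $\theta\in\Tb$ and $x\in\R^n$ satisfy $\Pr_\theta(x+N_W\in A)\ge1/2$, then some $\theta'\in\Theta'$ satisfies
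\begin{align}
\Delta_{\cal F}(\mu_x;\theta,\theta')&\le Cn^{-1/2},\label{t1}\\
\mu_x[w]&\le C\big(\mu_x[w_0]+|\theta'-\theta|+n^{-1/2}\big).\label{t2}
\end{align}
\end{lemma}

For a random signal $X$, Markov's inequality gives
\begin{align}
\Pr\big\{X\in\{x:\Pr\nolimits_\theta(x+N_W\in A)<1/2\}\big\}\le2\Pr\nolimits_\theta(Z\notin A).\label{markov}
\end{align}
With $\Theta'=\Tb$ and $\delta=\eta=1/16$, the right side is at most $1/4$ for a covert code. The right side of \eqref{t2} is bounded, so Lemma~\ref{Lfano} proves Theorem~\ref{TH1}(iii).

\subsection{Useful inequality for covert signals}
Let ${\cal P}$ be the weakly compact set of probability measures on $[0,\infty]$. For $\pi\in{\cal P}$, define
\begin{align}
\psi_\pi(t):=\int e(t,x)\pi(dx),\qquad e(t,x):=\frac{1-\cos tx}{w_0(x)},\quad e(t,0):=\frac{t^2}2,\quad e(t,\infty):=1.
\end{align}
We have $0\le e(t,x)\le2+t^2/2$. The function $\psi_\pi$ is continuous, is not identically zero on any neighborhood of zero, and satisfies $\psi_\pi(0)=\pi(\{\infty\})$. If $\pi(\{\infty\})=0$, it is a L\'evy exponent by the L\'evy--Khintchine formula. Dominated convergence and the Riemann--Lebesgue lemma show that $\langle\psi_\pi\varphi_\theta,f\rangle$ is jointly continuous in $(\theta,\pi)$.

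Every law $\mu$ on $[0,\infty)$ with $\epsilon:=\mu[w_0]>0$ satisfies
\begin{align}
1-\hat\mu=\epsilon\psi_\pi,\qquad\pi(dx):=w_0(x)\mu(dx)/\epsilon.\label{polar}
\end{align}
Thus $\epsilon$ is the strength of a signal and $\pi$ is its direction. We call $\pi$ \emph{tangent at} $\theta\in\Theta$ if some $\xi\in\R^d$ satisfies
\begin{align}
\xi\cdot\nabla F_f(\theta)=-\langle\psi_\pi\varphi_\theta,f\rangle\qquad\text{for all }f\in{\cal S}.\label{tan}
\end{align}
The next two lemmas are proved in Appendices~\ref{AC} and~\ref{AD}.

\begin{lemma}\label{Lflow}
If $\pi$ is tangent at every point of a nonempty open set ${\cal U}\subset\Theta$, then $\psi_\pi$ is a L\'evy exponent and ${\cal Q}$ absorbs it on ${\cal U}$.
\end{lemma}

\begin{lemma}\label{Lrigid}
Let ${\cal U}\subset\Theta$, and suppose that no $\pi\in{\cal P}$ is tangent at every point of ${\cal U}$. Then there are finite sets $U\subset{\cal U}$ and ${\cal F}\subset{\cal S}$, and constants $r,\epsilon_0,C>0$, with the following property.

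Let $\mu$ be a law on $[0,\infty)$ and $\Delta\ge0$. Suppose that each $\theta_0\in U$ is assigned a pair $\theta,\theta'\in\Tb$ with $|\theta-\theta_0|<r$ and $\Delta_{\cal F}(\mu;\theta,\theta')\le\Delta$. If $\mu[w_0]+\Delta\le\epsilon_0$, then every assigned pair satisfies
\begin{align}
\mu[w_0]+|\theta'-\theta|\le C\Delta.\label{rigid}
\end{align}
If, in addition, ${\cal Q}$ is not redundant on ${\cal U}$, the sets and constants can be chosen so that the condition $\mu[w_0]+\Delta\le\epsilon_0$ is unnecessary.
\end{lemma}

\subsection{Analysis of case with a general family}
\begin{proposition}\label{P2}
Assume (A2). Let ${\cal U}\subset\Theta$ be a nonempty open set on which ${\cal Q}$ is not redundant and absorbs no L\'evy exponent. Then there is a finite $U\subset{\cal U}$ such that the length is $O(\sqrt n)$ on $U$, and under every prior $\Pi_0$ whose support contains $U$.
\end{proposition}
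\begin{IEEEproof}
By Lemma~\ref{Lflow}, the last assertion of Lemma~\ref{Lrigid} applies. Take its $U,{\cal F},r$. Let $p=1$ in the case of covertness on $U$, and let $p=\min_{\theta_0\in U}\Pi_0\{|\theta-\theta_0|<r\}>0$ in the case of a prior. Put $\delta=\eta=p/(16|U|)$, and take $A$ from Lemma~\ref{Ltest} with $\Theta'=\Tb$.

Fix $S$ with $|S|=l$, and let $X=\sum_{i\in S}X_i$. A $\delta$-innocent law gives the complement of $A$ probability at most $2\delta$. Hence, within distance $r$ of each $\theta_0\in U$, there is $\theta$ with $\Pr_\theta(Z\notin A)\le2\delta/p$. By \eqref{markov}, with probability at least $1-4\delta|U|/p=3/4$, the value of $X$ satisfies the hypothesis of Lemma~\ref{Ltest} at all these $\theta$ simultaneously. For such a value, \eqref{t1}, \eqref{rigid}, and \eqref{t2} give $\mu_X[w]\le Cn^{-1/2}$. Lemma~\ref{Lfano} yields $L\le C\sqrt n$.
\end{IEEEproof}

To prove Theorem~\ref{TH1}(ii), it remains to show that ${\cal Q}$ is never redundant on all of $\Theta$. Suppose that $Q_\theta*\mu\in{\cal Q}$ for all $\theta\in\Theta$. By compactness, this extends to $\Tb$. Iterating, $\varphi_\theta\hat\mu^k$ is the characteristic function of a member of ${\cal Q}$ for every $k$. By tightness, all these functions are at least $1/2$ on a fixed neighborhood of zero. Hence $\hat\mu=1$ there, and $\mu$ is the point mass at zero. Proposition~\ref{P2} with ${\cal U}=\Theta$ completes the proof.

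\subsection{Analysis of case with unknown power}
The following lemma is proved in Appendix~\ref{AE}.

\begin{lemma}\label{Lstable}
If the family \eqref{scale} is redundant on a nonempty open interval, then $J$ is stable.
\end{lemma}

Absorption on an open interval implies redundancy on a smaller one. So, if $J$ is not stable, Proposition~\ref{P2} applies to the interior of the interval $U$ in Theorem~\ref{TH2}. This proves Theorem~\ref{TH2}(ii).

\subsection{Analysis of case with informed senders}
Here $\varphi_\sigma(t)=\varphi(\sigma t)$. We need two more lemmas, which are proved in Appendix~\ref{AF}.

\begin{lemma}\label{Lsd}
If some $\pi$ is tangent at $\sigma=1$, then $J$ is self-decomposable.
\end{lemma}

\begin{lemma}\label{Lprod}
If $J$ is self-decomposable and not stable, there are $T,C>0$ and $\sigma_*>1$ such that
\begin{align}
|\log\sigma_1|\,|\log\sigma_2|\le C\|\varphi_{\sigma_1}\varphi_{\sigma_2}-\varphi_{\sigma_3}\varphi\|
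\end{align}
for all $\sigma_1,\sigma_2,\sigma_3\in[1/\sigma_*,\sigma_*]$, where $\|\cdot\|$ is the norm of $L^2[0,T]$.
\end{lemma}

We apply Lemmas~\ref{Ltest} and~\ref{Lrigid} to the family with $\sigma\in[1/2,2]$, and regard Willie's actual range $\Theta'=[1/\sigma_+,\sigma_+]$ as a closed subset. Choose a nonnegative $f_0\in{\cal S}$ that is supported in $\{\varphi\ge1/2\}$ and is at least one on some interval $[-t_2,t_2]$. Since $\int_{-t_2}^{t_2}(1-\cos tx)dt\ge cw_0(x)$ and $F_{f_0}$ is Lipschitz,
\begin{align}
\mu[w_0]\le C\langle\varphi(1-\hat\mu),f_0\rangle\le C\big(|\sigma'-1|+\Delta_{\{f_0\}}(\mu;1,\sigma')\big).\label{weak}
\end{align}

\subsubsection{Theorem~\ref{TH3}(i)}
By Lemma~\ref{Lsd}, Lemma~\ref{Lrigid} applies with ${\cal U}=\{1\}$. Add $f_0$ to its set ${\cal F}$, and take $\delta=\eta=1/16$ and $|S|=l$. By \eqref{markov}, the total signal satisfies \eqref{t1} and \eqref{t2} with probability at least $3/4$. If $\sigma_*$ is close to one and $n$ is large, \eqref{weak} gives $\mu_X[w_0]+Cn^{-1/2}\le\epsilon_0$ on this event. Then \eqref{rigid} and \eqref{t2} give $\mu_X[w]\le Cn^{-1/2}$, and Lemma~\ref{Lfano} applies. The remaining finitely many $n$ are covered by Theorem~\ref{TH1}(iii).

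\subsubsection{Theorem~\ref{TH3}(iii)}
Take $\delta=10^{-4}$. Split a set $S_3$ of $l$ senders into $S_1$ and $S_2$, each of size at least $l/3$. Their total signals $X^{(1)},X^{(2)}$ are independent. Let $\Pi_k$ be a prior that shows innocence when $S_k$ is active. With independent noise vectors $N,N'$ of law $Q_1^n$, write one vector in two ways:
\begin{align}
V:=(X^{(1)}+N)+(X^{(2)}+N')=(X^{(1)}+X^{(2)}+N)+N'.
\end{align}
By data processing, the law of $V$ is within variational distance $2\delta$ of $P_{12}$ and within $\delta$ of $P_3$, where
\[
P_{12}:=\iint(Q_{\sigma_1}*Q_{\sigma_2})^n\,\Pi_1(d\sigma_1)\Pi_2(d\sigma_2),\qquad P_3:=\int(Q_{\sigma_3}*Q_1)^n\,\Pi_3(d\sigma_3).
\]

If $z$ has i.i.d.\ symmetric letters with characteristic function $\chi$, then $\E\|\hat\mu_z-\chi\|^2\le T/n$. So $\|\hat\mu_z-\chi\|\le r_n:=\sqrt{T/(\delta n)}$ with probability at least $1-\delta$. Define
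\[
E:=\Big\{z:\min_{\sigma_3\in\Theta'}\|\hat\mu_z-\varphi_{\sigma_3}\varphi\|\le r_n\Big\}.
\]
Then $P_3(E)\ge1-\delta$, and hence $P_{12}(E)\ge1-4\delta$.

Let $B:=\{\sigma\in\Theta':|\log\sigma|>\sqrt{2Cr_n}\}$, with $C$ from Lemma~\ref{Lprod}. For $\sigma_1,\sigma_2\in B$, the function $\varphi_{\sigma_1}\varphi_{\sigma_2}$ is at distance greater than $2r_n$ from every $\varphi_{\sigma_3}\varphi$. Thus $(Q_{\sigma_1}*Q_{\sigma_2})^n(E)\le\delta$, and
\begin{align}
\Pi_1(B)\Pi_2(B)\le4\delta/(1-\delta)\le5\delta.
\end{align}
We may assume $\Pi_1(B)\le\sqrt{5\delta}$. Move this mass to $\sigma=1$. The law of $X^{(1)}+N$ is then within $\delta+\sqrt{5\delta}\le1/16$ of a mixture over the closed set $\Theta'\setminus B$, on which $|\sigma-1|\le Cn^{-1/4}$.

Apply Lemma~\ref{Ltest} to this set, with ${\cal F}=\{f_0\}$ and $\eta=1/16$. By \eqref{markov}, \eqref{t1}, \eqref{weak}, and \eqref{t2}, we have $\mu_{X^{(1)}}[w]\le Cn^{-1/4}$ with probability at least $3/4$. Lemma~\ref{Lfano} for the active set $S_1$ gives $L\le3|S_1|\log M\le Cn^{3/4}$.

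\section{Discussion and open problems}\label{S6}
The dependence on Gaussian noise observed in \cite{HV} is a property of the problem. Under (A2), when nobody knows the power of a symmetric noise of finite variance, no protocol breaks the square-root law unless that noise is Gaussian. With infinite variance, the other stable laws join it. For the Gaussian model, our protocol attains a linear length with a decoder that needs only bounds on the channel parameters, although its inputs are not BPSK.

Our results concern orders of growth. The constants and the admissible level $\delta$ in the upper bounds mostly come from compactness, and it would be useful to know the block length at which nearly Gaussian noise stops behaving like Gaussian noise. We have not bounded the key length, nor treated asymmetric or vector-valued noise. Finally, the exact order in Theorem~\ref{TH3}(iii) remains open for self-decomposable laws that are not of type G.

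\appendices
\section{Proof of Lemma~\ref{Ldec}}\label{AA}
Put $\tau=s/l\le1$, $c_2=1-e^{-c_1}$, and $\eta=c_2/8$. Choose $R$ so large that $\omega\le\eta$ on $[-2/R,2/R]$ and $\E\cos(t_0N_B)\ge1/2$. The truncation inequality for characteristic functions gives
\[
\Pr(|X|>R)\le\frac R2\int_{-2/R}^{2/R}(1-e^{-\tau\psi(t)})dt\le2\eta\tau.
\]
Hence
\[
c_2\tau\le1-e^{-\tau\psi(t_1)}=\E[1-\cos t_1X]\le t_1^2R^2q/2+4\eta\tau,
\]
so that $q\ge c_2\tau/(t_1R)^2$.

For a letter $X$ transmitted by sender $i$, write $Y_j=a_iX+V$. The variable $V$ is symmetric and independent of $X$. Since $\psi(a_kt_0)\le\eta$ for every $k$, we have $\E\cos t_0V\ge e^{-\eta}/2\ge1/3$. Using $\sin y\ge y/2$ on $[0,1]$, we obtain
\[
\E[u(X)\sin t_0Y_j]=\E[u(X)\sin t_0a_iX]\;\E\cos t_0V\ge\kappa q.
\]
A codeword that was not sent is independent of $Y$, so its summands in \eqref{dec} have mean zero. In both cases the summands are i.i.d., are bounded by one, and have variance at most $q$. By Bernstein's inequality and $\kappa\le1/6$, each codeword is misclassified with probability at most $e^{-n\kappa^2q/9}$. A union bound over the $mM$ codewords proves the lemma.

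\section{Proof of Lemma~\ref{Ltest}}\label{AB}
Let $N$ have law $Q_\theta$. Since $\sqrt{1+x^2}$ is 1-Lipschitz and $\gamma/2\le1$, the function $\sqrt{1+w}$ changes by at most $|z|^{\gamma/2}$ under a shift by $z$. Hence
\[
|w(x+z)-w(x)|\le2\sqrt{1+w(x)}\,|z|^{\gamma/2}+|z|^\gamma.
\]
By (A2), uniformly in $\theta$, we get $\mathrm{Var}\,w(x+N)\le C(1+w(x))$ and $\E w(x+N)\ge w(x)/2-C$. Also, $N$ is symmetric and $w''$ is bounded, so $\E w(x+N)-\E w(N)\ge-Cx^2$. Using the former lower bound for $|x|\ge1$ and the latter for $|x|\le1$, we obtain
\begin{align}
\E w(x+N)-\E w(N)\ge w(x)/2-Cw_0(x).\label{drift}
\end{align}

For $f\in{\cal F}$, the function $g_f(z):=\int\cos(tz)f(t)dt$ is bounded, and $n^{-1}\sum_j\E g_f(x_j+N)=\langle\varphi_\theta\hat\mu_x,f\rangle$. Let $A$ be the set of $z\in\R^n$ for which some $\theta'\in\Theta'$ satisfies
\[
\Big|\frac1n\sum_jg(z_j)-Q_{\theta'}[g]\Big|\le C_0n^{-1/2}\qquad\text{for all }g\in\{g_f:f\in{\cal F}\}\cup\{w\}.
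\]
This set is closed. For large $C_0$, Chebyshev's inequality gives the first property.

Now let $\Pr_\theta(x+N_W\in A)\ge1/2$. With probability at least $3/4$, the sample means of all $g_f$ at $x+N_W$ are within $Cn^{-1/2}$ of their expectations, and that of $w$ is within $C\sqrt{(1+\mu_x[w])/n}$ of its expectation. The two events intersect. A point of the intersection provides $\theta'$ satisfying \eqref{t1}. By \eqref{drift}, it also satisfies
\[
\mu_x[w]/2\le C\mu_x[w_0]+|Q_{\theta'}[w]-Q_\theta[w]|+C\sqrt{(1+\mu_x[w])/n}.
\]
The last term is at most $\mu_x[w]/4+C'n^{-1/2}$. The Lipschitz condition in (A2) now gives \eqref{t2}. No constant depends on $\Theta'$.

\section{Proof of Lemma~\ref{Lflow}}\label{AC}
By (A1), the vector $\xi=\xi(\theta)$ in \eqref{tan} is unique. It is continuous on ${\cal U}$, because locally it solves $d$ linear equations with continuous coefficients and an invertible matrix. Let $U\subset{\cal U}$ be compact and nonempty. The field $\xi$ is bounded on a compact neighborhood of $U$ in ${\cal U}$. By Peano's theorem, there is $\tau_0>0$ such that $\dot\theta=\xi(\theta)$ has a solution in ${\cal U}$ on $[0,\tau_0]$ from every initial point in $U$. Along it, \eqref{tan} gives
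\[
\langle\varphi_{\theta(\tau)}-\varphi_{\theta(0)},f\rangle=-\Big\langle\psi_\pi\int_0^\tau\varphi_{\theta(y)}dy,\ f\Big\rangle\qquad(f\in{\cal S}).
\]
The functions paired with $f$ are even and continuous. Therefore, for every $t$,
\[
\varphi_{\theta(\tau)}(t)-\varphi_{\theta(0)}(t)=-\psi_\pi(t)\int_0^\tau\varphi_{\theta(y)}(t)\,dy.
\]
At $t=0$ this gives $\pi(\{\infty\})=0$, so $\psi_\pi$ is a L\'evy exponent. Solving the equation gives $\varphi_{\theta(\tau)}=\varphi_{\theta(0)}e^{-\tau\psi_\pi}$, which is absorption.

\section{Proof of Lemma~\ref{Lrigid}}\label{AD}
Write $\epsilon=\mu[w_0]$.

\emph{Step 1: control of the parameter.} Fix $\theta_0\in\Theta$. By (A1) and the inverse function theorem, $d$ of the functions $F_f$ are bi-Lipschitz coordinates on an open ball $B'$ around $\theta_0$. Let $B$ be the closed concentric ball of half the radius. By injectivity and compactness, there are finitely many further $f$ for which $\max_f|F_f(\theta')-F_f(\theta)|$ is bounded away from zero on $B\times(\Tb\setminus B')$. Together these functions satisfy
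\[
|\theta'-\theta|\le C\max_f|F_f(\theta')-F_f(\theta)|\qquad(\theta\in B,\ \theta'\in\Tb).
\]
Whenever we put $\theta_0$ into $U$, we put these functions into ${\cal F}$ and make $r$ smaller than the radius of $B$. By \eqref{polar}, $|\langle\varphi_\theta(1-\hat\mu),f\rangle|\le C\epsilon$. So the pair assigned to $\theta_0$ satisfies
\begin{align}
|\theta'-\theta|\le C(\theta_0)(\epsilon+\Delta).\label{coord}
\end{align}
It remains to prove $\epsilon\le C\Delta$, and we may assume $\epsilon>0$.

\emph{Step 2: weak signals.} Each $\pi\in{\cal P}$ fails to be tangent at some $\theta\in{\cal U}$. The functional $f\mapsto\langle\psi_\pi\varphi_\theta,f\rangle$ is then not a linear combination of the components of $f\mapsto\nabla F_f(\theta)$. So some $f$ satisfies $\nabla F_f(\theta)=0$ and $\langle\psi_\pi\varphi_\theta,f\rangle>2$. This inequality is an open condition on $\pi$. By compactness, there are finitely many $(\theta_k,f_k)$ with $\nabla F_{f_k}(\theta_k)=0$ such that every $\pi$ satisfies $\langle\psi_\pi\varphi_{\theta_k},f_k\rangle>2$ for some $k$. Put them into $U$ and ${\cal F}$, and let $C_1=\max_kC(\theta_k)$.

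Choose $r_1>0$ so that the ball of radius $2r_1$ around each $\theta_k$ lies in $\Theta$ and, on this ball,
\[
|\nabla F_{f_k}(\theta)|\le\frac1{2C_1},\qquad\sup_\pi|\langle\psi_\pi(\varphi_\theta-\varphi_{\theta_k}),f_k\rangle|\le1.
\]
Take $r\le r_1$ and $\epsilon_0=r_1/C_1$. Suppose $\epsilon+\Delta\le\epsilon_0$. Choose $k$ for the direction $\pi$ in \eqref{polar}, and let $(\theta,\theta')$ be the pair assigned to $\theta_k$. By \eqref{coord}, both points lie in the ball. Hence
\begin{align*}
\epsilon\le\epsilon\langle\psi_\pi\varphi_\theta,f_k\rangle=\langle\varphi_\theta-\varphi_\theta\hat\mu,f_k\rangle
\le|F_{f_k}(\theta)-F_{f_k}(\theta')|+\Delta\le\frac{\epsilon+\Delta}2+\Delta.
\end{align*}
Thus $\epsilon\le3\Delta$, which proves the first assertion.

\emph{Step 3: strong signals.} Assume that ${\cal Q}$ is not redundant on ${\cal U}$. Set $w_0(\infty)=1$, and define $\hat\nu$ for $\nu\in{\cal P}$ by the same integral over $[0,\infty)$ as before. By the Riemann--Lebesgue lemma, $\langle\varphi_\theta\hat\nu-\varphi_{\theta'},f\rangle$ is jointly continuous in $(\nu,\theta,\theta')$.

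The set ${\cal P}_0:=\{\nu\in{\cal P}:\nu[w_0]\ge\epsilon_0/2\}$ is compact. For each $\nu\in{\cal P}_0$, there is $\theta_\nu\in{\cal U}$ such that $\varphi_{\theta_\nu}\hat\nu$ differs from every $\varphi_{\theta'}$. This follows from non-redundancy if $\nu(\{\infty\})=0$, and from the value at $t=0$ otherwise. By compactness of $\Tb$, some finite ${\cal F}_\nu$ satisfies $\min_{\theta'}\Delta_{{\cal F}_\nu}(\nu;\theta_\nu,\theta')>0$. A positive lower bound persists on a product neighborhood of $(\nu,\theta_\nu)$.

Cover ${\cal P}_0$ by finitely many of these neighborhoods of $\nu$. Add the corresponding $\theta_\nu$ and ${\cal F}_\nu$ to $U$ and ${\cal F}$, and decrease $r$. This does not affect Step 2. We obtain $\Delta_0\in(0,\epsilon_0/2]$ such that $\Delta<\Delta_0$ forces $\mu\notin{\cal P}_0$, in which case Step 2 gives $\epsilon\le3\Delta$. If $\Delta\ge\Delta_0$, then $\epsilon\le1\le\Delta/\Delta_0$.

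\section{Regularity of the family \eqref{scale} and proof of Lemma~\ref{Lstable}}\label{AE}
For $f\in{\cal S}$, we have $F_f(\sigma)=\E g(\sigma J)$, where $g\in{\cal S}$ is the cosine transform of $e^{-vt^2/2}f(t)$. Since $zg'(z)$ is bounded, $F_f$ is $C^1$ on $(0,\infty)$. For $f(t)=e^{-t^2}$, its derivative is strictly negative. This proves (A1). Next, $|w'(z)|$ and $|zw'(z)|$ are at most $\gamma(1+w(z))$. With $z=G+\sigma J$, it follows that $|\sigma Jw'(z)|\le\gamma(1+|G|)(1+w(z))$. So $\E w(G+\sigma J)$ is Lipschitz on $\Tb$ when $\E|J|^{2\gamma}<\infty$.

We now prove the lemma. Let $\varphi$ be the characteristic function of $J$. After cancelling the Gaussian factor, redundancy reads
\begin{align}
\varphi(\sigma t)\hat\mu(t)=\varphi(\rho(\sigma)t)\label{red}
\end{align}
for $\sigma$ in an open interval. The function $\rho$ is continuous, because $\sigma\mapsto Q_\sigma$ is a homeomorphism onto ${\cal Q}$.

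There is no $b\in(0,1)$ with $|\varphi(bt)|\le|\varphi(t)|$ near zero, since iteration would give $\varphi=1$ near zero and so $J=0$. Applied to \eqref{red}, this fact shows that $\rho(\sigma)\ge\sigma$ and that $\rho$ is injective. The equality $\rho(\sigma)=\sigma$ would give $\hat\mu=1$ near zero, so $\rho(\sigma)>\sigma$. If $\varphi$ had a first positive zero $t_*$, then $t_*/\rho(\sigma)$ would be the first positive zero of $\hat\mu$ for every $\sigma$. This contradicts injectivity. Hence $\varphi>0$.

Define $H(y):=-\log\varphi(e^y)$ and $p(r):=\log\rho(e^r)-r>0$. The function $H$ is continuous, nonnegative, not identically zero, and tends to zero at $-\infty$. By \eqref{red}, the difference
\[
H(y+r+p(r))-H(y+r)
\]
does not depend on $r$. The same holds for the convolution $\tilde H$ of $H$ with any smooth compactly supported probability density.

Given $r_0$, choose $y$ with $\tilde H'(y+r_0+p(r_0))\ne0$. Local inversion of $\tilde H$ shows that $p$ is $C^1$ near $r_0$. Differentiating in $r$ and integrating in $y$ from $-\infty$, we get $(1+p'(r))\tilde H(y+p(r))=\tilde H(y)$ for all $y$. Letting the density concentrate at zero gives
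\begin{align}
(1+p'(r))H(y+p(r))=H(y).
\end{align}
If $p$ were constant, $H$ would be periodic and hence zero. So the range of $p$ contains an interval. The shifts that multiply $H$ by a positive constant form a group, which must therefore be $\R$. By continuity, $H(y)=\beta e^{\alpha y}$ with $\alpha,\beta>0$. Thus $\varphi(t)=e^{-\beta|t|^\alpha}$, and $\alpha\le2$ because $\varphi$ is a characteristic function.

\section{Proofs of Lemmas~\ref{Lsd} and~\ref{Lprod}}\label{AF}
\begin{IEEEproof}[Proof of Lemma~\ref{Lsd}]
Equation \eqref{tan} at $\sigma=1$ says that $\xi t\varphi'(t)=-\psi_\pi(t)\varphi(t)$ on $(0,\infty)$ in the sense of distributions. The right side is continuous and not identically zero. Hence $\xi\ne0$, $\varphi$ is $C^1$ on $(0,\infty)$, and
\[
\varphi(t)=\varphi(t')\exp\Big(-\frac1\xi\int_{t'}^t\psi_\pi(y)\frac{dy}y\Big)\qquad(0<t'<t).
\]
Since $\varphi(t')\to1$ as $t'\to0$, the function $\varphi$ is positive and the integral converges at zero. So $\psi_\pi(0)=0$ and $\psi_\pi$ is a L\'evy exponent. The bound $\varphi\le1$ forces $\xi>0$. For $\sigma>1$, we obtain
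\[
\frac{\varphi(\sigma t)}{\varphi(t)}=\exp\Big(-\frac1\xi\int_1^\sigma\psi_\pi(yt)\frac{dy}y\Big).
\]
This is a continuous pointwise limit of products of characteristic functions, and hence a characteristic function.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{Lprod}]
Since $\varphi>0$, the function $H(y)=-\log\varphi(e^y)$ is continuous. Its distributional derivatives $H'$ and $H''$ are linearly independent. Otherwise $H$ would be affine or of the form $\beta e^{\alpha y}+\beta'$, and the conditions $H(-\infty)=0$ and $H\not\equiv0$ would make $J$ stable. Hence there are smooth compactly supported $k_1,k_2$ such that the smooth functions $h_i(s):=\int H(y+s)k_i(y)dy$ satisfy
\[
(h_1'(0),h_1''(0))=(1,0),\qquad(h_2'(0),h_2''(0))=(0,1).
\]
Choose $T$ with $e^y\le T$ on the supports of $k_1,k_2$. Put $s_j=\log\sigma_j$ and
\[
D_i:=h_i(s_1)+h_i(s_2)-h_i(s_3)-h_i(0).
\]
For $\sigma_j\le2$, all the characteristic functions involved are bounded away from zero on $[0,T]$. The logarithm is Lipschitz on their range, so the Cauchy--Schwarz inequality gives $|D_i|\le C\|\varphi_{\sigma_1}\varphi_{\sigma_2}-\varphi_{\sigma_3}\varphi\|$.

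On the other hand, the mean value theorem gives
\begin{align*}
D_i&=\big[h_i(s_1+s_2)-h_i(s_3)\big]-\big[h_i(s_1+s_2)-h_i(s_1)-h_i(s_2)+h_i(0)\big]\\
&=(s_1+s_2-s_3)h_i'(y_i)-s_1s_2h_i''(y_i')
\end{align*}
with $|y_i|,|y_i'|\le2\log\sigma_*$. For $\sigma_*$ close to one, the matrix of this linear system in $(s_1+s_2-s_3,\,-s_1s_2)$ is close to the identity. Therefore $|s_1s_2|\le C\max_i|D_i|$.
\end{IEEEproof}

\end{document}
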